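# A Sharp Threshold for Recovering Random Sparse Wigner $D$-function Series from Subsets of the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many randomly placed Wigner $D$-function modes can be recovered stably, on all of $\mathrm{SO}(3)$, from measurements on a sub-domain $R$ of arbitrary shape. Each mode is active independently with its own probability. The amplitudes are independent and bounded, with bounded densities. Up to arbitrarily small fixed margins in the probabilities and in $R$, the threshold for each mode is the fraction of its energy that lies in $R$. Below the threshold, under inverse polynomial noise and with high probability, a polynomial-time algorithm finds the unknown support and recovers all coefficients with polynomial noise amplification. We also obtain a Hölder bound on the mean squared error that is independent of the band-limit. If the threshold is exceeded on a cube of modes, worst-case noise that is exponentially small in the side of the cube defeats every estimator. For spherical harmonics with a common activation probability, measured on a polar cap of angle $\Theta$, the threshold is $\Theta/\pi$ for $\pi/2<\Theta<\pi$ and zero for $\Theta<\pi/2$. On $\mathrm{SO}(3)$, for a fixed common probability and a large band-limit, a thickened azimuthal wedge allows recovery from arbitrarily close to one point sample per active mode.

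## I. Introduction

In spherical near-field antenna metrology, a probe moves around a device, and the recorded signal is a series of Wigner $D$-functions on the rotation group [2]. The far field is computed from the coefficients of this series. Mounts and positioners usually block part of the scan, so data are available only on a region $R\subset\mathrm{SO}(3)$. A band-limited field is determined by its values on $R$, but its continuation beyond $R$ is exponentially unstable.

Compressive sensing (CS) suggests that sparsity could make up for the missing data. The standard guarantees for spherical harmonics and Wigner $D$-functions use samples from the whole domain [3]–[5]. Valdez, Yuffa and Wakin [1] obtained a guarantee on latitudinal belts by passing to a Slepian basis. With $N$ modes and Slepian sparsity $s$, their result uses on the order of $\sqrt N s\ln^4N$ samples. Its error bounds contain the energy of the field outside $R$, so it does not recover the unmeasured part of the field. They ask whether prior information on the coefficients can improve the reconstruction there.

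Related limits have been studied mainly for exponentials. Landau [6] showed that the density of a stable system of exponentials cannot exceed the normalized measure of the region. The corresponding count on the sphere is the Shannon number [7]. Random systems are studied in [8], [9], and deterministic systems that are complete on all sets below the critical measure are constructed in [10]. The super-resolution results in [11]–[13] either restrict the clustering of the support or pay a factor exponential in the sparsity. For general dictionaries, restricted invertibility gives *some* well-conditioned set of columns of nearly the stable rank [14], [15]. The bounds for *random* sets in [16] need small coherence and lose a logarithm. Finally, one measurement per active coefficient is the information-theoretic limit of CS [17]. It is attained efficiently by spatially coupled Gaussian matrices [18] and, in experiments, by Gabor measurements [19].

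These results do not say how many unknown modes a given part of the sphere can resolve. Different modes place different fractions of their energy in $R$, and neighboring modes are strongly correlated there. Moreover, a support of positive density contains large clusters.

### A. Approach and Contributions

We answer the question for random supports. Let mode $j$ be active with probability $p_j$, and let $\lambda_j(R)$ be the fraction of its energy in $R$. Under the model of Definition 1, and up to the margins in Definition 4 and Theorem 7, the condition for stable recovery of the entire field is

$$p_j<\lambda_j(R).$$

This condition allows a number of active modes proportional to $N$. The region needs no symmetry, and the field need not be concentrated on it. Theorems 5 and 6 give stability and a polynomial-time decoder. Theorem 7 is the converse, and Proposition 8 reduces the data to point samples.

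The stability proof has three steps.

1. A trace count, as in [6], shows that a fixed fraction of the modes have a fixed chance of being well separated from the span of the other active modes.
2. A slight enlargement of the region raises this chance to nearly one. Almost every support is covered by a favorable support, a thin random set, and a few more modes. The last two sets can be removed by operators with a small propagation distance.
3. The modes treated so far are set aside, and the count is repeated. This reaches every mode without any translation invariance of the Gram matrix.

The second step uses Marton's coupling [20], in a form related to Talagrand's inequalities with several control points [21], and a multiplier of Turán type [22]. Pairing a dimension count with a sharp threshold is familiar from erasure codes [23]. The third step resembles contention resolution in matroids [24]. Our decoder works at two scales and counts bad cubes as in multiscale analysis [25].

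### B. Notation

Haar measure has total mass one, and $|F|$ is the measure of $F\subset\mathrm{SO}(3)$. For finite sets, $|\cdot|$ is cardinality. We write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the inner product and norm of $L_2(F)$, omitting $F=\mathrm{SO}(3)$. The distance between rotations $\Omega,\Omega'$ is the rotation angle $\operatorname{ang}(\Omega^{-1}\Omega')$, and $F^\rho$ is the closed $\rho$-neighborhood of $F$. The region $R$ is closed and has positive measure.

On $\mathbb Z^3$, $|x|$ is the maximum norm. The *width* $\operatorname{wd}Z$ of a finite set $Z\subset\mathbb Z^3$ is the largest cardinality of its three coordinate projections. It is subadditive and at most $|Z|$. The imaginary unit is $\mathrm i$. Unless stated otherwise, the positive constants $C,c,C_0,C_1,\dots,t_0$ depend only on the parameters $\epsilon,\rho,\kappa,\theta$ introduced below. The values of $C$ and $c$ may change between occurrences.

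## II. Background

### A. Wigner $D$-functions and Their Concentrations

A *mode* is an element $j=(n,m,\mu)$ of
$$\mathcal Z=\{(n,m,\mu)\in\mathbb Z^3:\ |m|,|\mu|\le n\}.$$
In Euler angles, $D_j$ is the unit-norm multiple of $e^{-\mathrm i\mu\alpha}d_n^{\mu m}(\beta)e^{-\mathrm im\gamma}$. We use the following standard facts [26].

- The $D_j$ form an orthonormal basis of $L_2(\mathrm{SO}(3))$.
- The Laplacian of the rotation-angle metric satisfies $\Delta D_j=-n(n+1)D_j$.
- For each degree $n$, $\sum_{m,\mu}|D_j|^2=(2n+1)^2$.
- If $\chi$ has band-limit $T$, then $\chi D_j$ involves only modes $i$ with $|i-j|\le T$ (the Clebsch–Gordan rule).

The modes with $\mu=0$ are the spherical harmonics. Subsets of the sphere correspond to regions that are invariant under shifts of $\alpha$.

The *concentration* of mode $j$ on $F$ is
$$\lambda_j(F)=\|D_j\|_F^2 .$$
These numbers are the diagonal entries of the matrix whose eigenvectors define the Slepian functions in [1]. Since $|D_j|$ depends only on $\beta$, they depend only on the fraction of each latitude that $F$ covers. If $N_D$ is the number of modes with $n\le n_{\max}$, then
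$$\sum_{j:\,n\le n_{\max}}\lambda_j(F)=|F|\,N_D. \tag{1}$$

### B. The Inverse Problem

**Definition 1 (Random Sparse Series).** Let $\mathcal I\subset\mathcal Z$ be any set of $N\ge2$ modes. Put
$$w=\sum_{j\in\mathcal I}a_jD_j,\qquad a_j=X_jz_j,$$
where all the $X_j$ and $z_j$ are independent. The variable $X_j$ is Bernoulli with mean $p_j$. The amplitude $z_j$ satisfies $|z_j|\le1$ and has a density on $\mathbb C$ bounded by $\kappa$. The support is $\Lambda=\{j:X_j=1\}$.

The data are
$$y=w+\eta\quad\text{on }R .$$
We extend $y$ and $\eta$ by zero outside $R$. The noise $\eta$ is arbitrary subject to a norm bound, and it may depend on $a$. By Parseval's identity, $\|\widehat a-a\|_2$ is the error of the reconstructed field on all of $\mathrm{SO}(3)$.

## III. Wave Propagation and Frame Subsampling

We rely on two known results. The first lets us filter modes using only the data on $R$. The second selects sample points.

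**Theorem 2 (Finite Propagation Speed [27]).** On a closed Riemannian manifold, for $f\in L_2$ and $\xi\in\mathbb R$, the function $\cos\big(\xi\sqrt{1/4-\Delta}\big)f$ is supported within distance $|\xi|$ of the support of $f$.

**Theorem 3 (Frame Subsampling [28], [29, Thm. 3.1]).** Let finitely many vectors $v_k\in\mathbb C^r$ satisfy $\sum v_kv_k^*=I$, and let $b>1$. There are weights $\omega_k\ge0$, at most $\lceil br\rceil$ of them nonzero, with
$$I\preceq\sum\omega_kv_kv_k^*\preceq\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^2I .$$

## IV. The Recovery Threshold of the Restricted Domain $R$

### A. Recovery Below the Threshold

Fix $0<\epsilon,\rho<1$.

**Definition 4 (Subcritical Probabilities).** The probabilities $(p_j)_{j\in\mathcal I}$ are *$(\epsilon,\rho)$-subcritical for $R$* if there is a closed set $K$ with $K^\rho\subset R$ such that

1. $\lambda_j(K)\ge\epsilon$ for all $j\in\mathcal I$, and
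2. $p_j\le\lambda_j(K)-\epsilon$ for all but at most $1/\epsilon$ modes $j\in\mathcal I$.

**Theorem 5 (Conditioning of Random Supports).** Suppose $(p_j)$ is $(\epsilon,\rho)$-subcritical for $R$. With probability at least $1-N^{-2}$,
$$\Big\|\sum_{j\in\Lambda}u_jD_j\Big\|_R\ge N^{-C}\|u\|_2\qquad\text{for all }u\in\mathbb C^\Lambda .$$

*Proof:* See Section VIII-C.

We count exact arithmetic operations and comparisons. The decoder is given two precomputed Gram matrices of the modes in $\mathcal I$, and it reads $y$ through $O(N^2)$ linear functionals fixed in advance. It knows $\mathcal I,R,K,\epsilon,\rho,\kappa$. It does not know the support, the $p_j$, or the amplitude distributions.

**Theorem 6 (Sparse Recovery on $\mathrm{SO}(3)$ from Data on $R$).** Let $w$ be as in Definition 1, with $(p_j)$ being $(\epsilon,\rho)$-subcritical for $R$. There are randomized algorithms with the following guarantees.

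(i) Given $0<\sigma<1$ and data with $\|\eta\|_R\le\sigma\sqrt N$, the first runs in time polynomial in $N$ and $1/\sigma$, and its output satisfies
$$\frac1N\,\mathbb E\|\widehat a-a\|_2^2\le C\sigma^{c}.$$

(ii) The second runs in time polynomial in $N$. With probability at least $1-1/N$, simultaneously for all noise with $\|\eta\|_R\le N^{-C}$, it identifies $\Lambda$ and returns $\widehat a$ with
$$\|\widehat a-a\|_2\le N^{C}\|\eta\|_R .$$

*Proof:* See Section VIII-D.

*Remark 1.* The constants do not depend on the shape of $R$ or on the band-limit. In particular, by (i), a fixed accuracy per mode needs only a fixed noise level per mode.

*Remark 2.* Theorems 5 and 6 also cover an arbitrary scalar probe, with sparsity imposed on the spherical wave coefficients. In that case the $D_j$ are replaced by the orthonormal functions $\sum_\mu r_n^\mu D_{(n,m,\mu)}$, where $\sum_\mu|r_n^\mu|^2=1$, and the concentrations are computed for these functions. Label them by $(n,m,0)$, and replace each symbol $g(n,m,\mu)$ in Section VII-A by $g(n,m,0)$. The proofs are otherwise unchanged.

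### B. Failure Above the Threshold

For a finite $J\subset\mathcal Z$ and an integer $T\ge1$, let $J^{+T}$ be the set of modes $i\in\mathcal Z$ with $|i-j|\le T$ for some $j\in J$. When $R$ is invariant under shifts of $\alpha$, we also require $i$ and $j$ to have the same $\mu$.

**Theorem 7 (Converse).** Let $w$ be as in Definition 1. Suppose a nonempty $J\subset\mathcal I$ satisfies
$$\sum_{j\in J}p_j\ \ge\sum_{j\in J^{+T}}\lambda_j(R^\rho)+\epsilon|J|. \tag{2}$$
Then there is a noise $\eta$, depending linearly on $a$, with $\|\eta\|_R\le Ce^{-cT}\|a\|_2$ and the following property. Every estimator, even one that is told $\Lambda$, has
$$\|\widehat a-a\|_2^2\ge c|J|$$
with probability at least $1-2e^{-c|J|}$.

*Proof:* See Section VIII-E.

*Remark 3.* Suppose $p_j\ge\lambda_j(R^\rho)+2\epsilon$ on a lattice cube $J\subset\mathcal I$ of side $L\ge14/\epsilon$. Then (2) holds with $T=\lfloor\epsilon L/14\rfloor$, because $|J^{+T}\setminus J|\le\epsilon|J|$. For $\alpha$-invariant regions, a square at fixed $\mu$ suffices. Thus spare capacity in one part of the spectrum cannot offset an excess in another.

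### C. Point Samples

**Proposition 8.** Let $0<\theta<1$, and let $T\ge1$ be an integer. There are points $\Omega_1,\dots,\Omega_M\in R$ with
$$M\le(1+\theta)\sum_{j\in\mathcal I^{+T}}\lambda_j(R^\rho)+4$$
and a linear map with the following property. For every $a\in\mathbb C^{\mathcal I}$ and $e\in\mathbb C^M$, the map sends the samples $w(\Omega_k)+e_k$ to a function $y$ with
$$\|y-w\|_R\le C\big(\|e\|_\infty+e^{-cT}\sqrt N\,\|a\|_2\big).$$

*Proof:* See Section VIII-F.

The functionals needed in Theorem 6 are then obtained by applying one precomputed matrix to the samples.

## V. Examples

In this section, the constants also depend on the fixed parameters $p,p',\Theta$.

### A. Polar Caps

**Corollary 9.** Let $\mathcal I$ consist of the modes with $\mu=0$ and $n\le n_{\max}$. Let $p_j=p\in(0,1)$ and $R=\{\beta\le\Theta\}$, where $0<\Theta<\pi$ and $\Theta\ne\pi/2$. Put
$$p_c=\begin{cases}\Theta/\pi,&\Theta>\pi/2,\\ 0,&\Theta<\pi/2.\end{cases}$$
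If $p<p_c$, Theorems 5 and 6 apply with constants independent of $n_{\max}$. If $p>p_c$ and $n_{\max}$ is large, Theorem 7 applies with $|J|\ge cN$ and $T\ge cn_{\max}$.

*Proof:* See Section VIII-G.

A scan that passes slightly beyond the equator therefore determines, stably, a field with half of its modes active. A scan that stops short of the equator fails at every fixed positive density. The threshold is not the area fraction: for $\Theta=2\pi/3$, the cap covers $3/4$ of the sphere, while $p_c=2/3$.

### B. Azimuthal Wedges

**Corollary 10.** Fix $0<p<p'<1$. In Definition 1, let $\mathcal I$ consist of all modes with $n\le n_{\max}$, and let $p_j=p$. There is a neighborhood $R$ of an azimuthal wedge, with $|R|<p'$, such that the following holds for large $n_{\max}$. From samples at $M\le p'N$ fixed points of $R$, with errors $\|e\|_\infty\le N^{-C}$, a polynomial-time algorithm identifies $\Lambda$ and achieves
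$$\|\widehat a-a\|_2\le N^C\big(\|e\|_\infty+e^{-cn_{\max}}\big)$$
with probability at least $1-1/N$.

*Proof:* See Section VIII-G.

With high probability the sparsity is $s=(p+o(1))N$, and $s$ linear measurements are necessary even when the support is known. The ratio $M/s$ can thus be brought arbitrarily close to its optimal value of one.

## VI. Conclusion

For independently activated modes, the diagonal of the Slepian concentration matrix decides whether a field can be recovered stably from a restricted domain. The same threshold governs known supports, unknown supports, and polynomial-time recovery.

Several limitations remain. Unlike the guarantee in [1], ours concerns random rather than arbitrary supports, and the decoder also uses the randomness of the amplitudes. We do not treat the critical case. The constants deteriorate as the margins shrink, and we make no claim that the decoder is practical. It is natural to ask for the optimal noise exponents, and for the smallest number of samples when $p_j$ is far below $\lambda_j(R)$ on a prescribed region.

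---

# Supplementary Material

## VII. Derivations of Properties of Mode Filters

### A. Filters with a Small Propagation Distance

Let $\mathcal B_b$ be the class of functions $g(x)=\int e^{\mathrm i\xi\cdot x}\,d\nu(\xi)$ on $\mathbb Z^3$, where $\nu$ is a finite complex measure on $[-b,b]^3$. This class is translation invariant, and $\mathcal B_b\mathcal B_{b'}\subset\mathcal B_{b+b'}$. For a mode $i=(n,m,\mu)$, put $i^*=(-n-1,m,\mu)$, which lies outside $\mathcal Z$. Define the operator $\mathcal M_g$ by
$$\mathcal M_gD_i=\big(g(i)+g(i^*)\big)D_i .$$

**Lemma 11 (Locality).** Let $g\in\mathcal B_b$, and let $F$ be closed. The restriction of $\mathcal M_gf$ to $F$ depends only on the restriction of $f$ to $F^{3b}$, and
$$\|\mathcal M_gf\|_F\le2\|g\|_\infty\|f\|_{F^{3b}} .$$

*Proof:* We have
$$g(i)+g(i^*)=\int2e^{-\mathrm i\xi_1/2}\cos\big(\xi_1(n+\tfrac12)\big)\,e^{\mathrm im\xi_2}\,e^{\mathrm i\mu\xi_3}\,d\nu(\xi).$$
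The cosine is the symbol of the operator in Theorem 2. The last two factors shift $\gamma$ and $\alpha$, and these shifts move each point by at most $|\xi_2|$ and $|\xi_3|$. Hence $\mathcal M_g$ enlarges supports by at most $3b$.

A function vanishing on $F^{3b}$ is an $L_2$ limit of functions with compact support outside $F^{3b}$. Its image therefore vanishes almost everywhere on $F$. Finally, Parseval's identity gives $\|\mathcal M_g\|\le2\|g\|_\infty$. ∎

**Lemma 12 (Removing Modes).** Let $0<b<1$ and $j\in\mathbb Z^3$.

(a) For every finite $Z\subset\mathbb Z^3$, there is $g\in\mathcal B_b$ with $g(j)=1$, $g=0$ on $Z\setminus\{j\}$, and $\|g\|_\infty\le(\pi e/b)^{3\operatorname{wd}Z}$.

(b) Let $q=\frac18(b/2\pi)^3$. Let $W$ contain each point of a fixed finite subset of $\mathbb Z^3$ independently with probability $q$. With probability at least $3/4$, there is $g\in\mathcal B_b$ with $g(j)=1$, $g=0$ on $W$, and $\|g\|_\infty\le\sqrt2$.

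*Proof:* (a) Translate so that $j=0$. Let $x_1,\dots,x_k$ be the nonzero elements of one coordinate projection of $Z$, ordered by modulus, so that $|x_r|\ge r/2$. Put $\xi_r=\min\{b/k,\pi/(2|x_r|)\}$. Then $|\sin(\xi_rx_r)|\ge br/(\pi k)$. The function
$$x\mapsto\prod_{r=1}^k\frac{\sin(\xi_r(x_r-x))}{\sin(\xi_rx_r)}$$
has frequencies in $[-b,b]$, equals one at $0$, and vanishes at each $x_r$. It is bounded by $(\pi k/b)^k/k!\le(\pi e/b)^k$. Multiply the functions for the three coordinates.

(b) Choose $L$ so that the fixed finite set, together with $j$, embeds in $(\mathbb Z/L\mathbb Z)^3$. Extend $W$ to a Bernoulli subset of this group with parameter $q$. The characters with frequencies in $[-b,b]^3$ span a space of dimension $vL^3$, where $v\ge(b/2\pi)^3=8q$.

Let $\Pi$ be the orthogonal projection onto the functions in this space that vanish on $W$. Then $0\le\Pi_{xx}\le v$ for all $x$, and $\operatorname{tr}\Pi\ge vL^3-|W|$. The law of $W$ is translation invariant, so $\mathbb E(v-\Pi_{jj})\le q$. By Markov's inequality, $\Pi_{jj}\ge v/2$ with probability at least $3/4$. On this event, take the periodic function $g(x)=\Pi_{xj}/\Pi_{jj}$. It satisfies $|g(x)|^2\le\Pi_{xx}/\Pi_{jj}\le2$. ∎

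From now on, $K$ is the set in Definition 4, and
$$E=K^{2\rho/3},\qquad Q(j,T)=\{i\in\mathcal I:|i-j|\le T\}.$$

**Lemma 13 (Localizing Near a Mode).** For $0<\delta<1/2$, there are an integer $1\le T(\delta)\le C\ln(1/\delta)$ and operators $H_j$, $j\in\mathcal I$, of the form $H_jD_i=H_j(i)D_i$ with $H_j(j)=1$, such that the following hold with $T=T(\delta)$. For all $f\in L_2$,
$$\|H_jf\|_E\le2\|f\|_R,\qquad \sum_{j\in\mathcal I}\|H_jf\|^2\le CT^3\|f\|^2 . \tag{3}$$
Also $\sum_{|i-j|>T}|H_j(i)|^2\le\delta^2$. Consequently, the data satisfy
$$\Big\|H_jy-\sum_{i\in Q(j,T)}H_j(i)a_iD_i\Big\|_E\le\delta+\|H_j\eta\| . \tag{4}$$

*Proof:* Let $b=\rho/9$, and let $k\ge4$ be even. With $\operatorname{sinc}u=\sin(u)/u$, set
$$h(x)=\prod_{l=1}^3\operatorname{sinc}^k(bx_l/k),\qquad g(x)=\frac{h(x-j)}{1+h(j^*-j)},\qquad H_j=\mathcal M_g .$$
Then $g\in\mathcal B_b$, $0\le g\le1$, and $H_j(j)=1$. Lemma 11 and $E^{\rho/3}\subset R$ give the first bound in (3).

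Since $|i^*-j|\ge|i-j|$ for modes $i$ and $j$,
$$|H_j(i)|\le\psi(i-j),\qquad\psi(x)=2\min\{1,(k/(b|x|))^k\}.$$
For $T=\lceil ek/b\rceil$, we have $\sum_{|x|>T}\psi(x)^2\le CT^3e^{-2k}$. This is at most $\delta^2$ for a suitable $k\le C\ln(1/\delta)$. Then $\sum_x\psi(x)^2\le CT^3$, which gives the second bound in (3).

Finally, $H_jy=H_jw+H_j\eta$ on $E$ by Lemma 11. Since $\|a\|_\infty\le1$, the tail bound gives (4). ∎

### B. The Effective Dimension on $R$

**Lemma 14.** Let $J\subset\mathcal Z$ be finite, $T\ge1$ an integer, and $0<\theta<1$. There is a space $\mathcal U$ of finite Wigner series with
$$\dim\mathcal U\le(1+\theta)\sum_{i\in J^{+T}}\lambda_i(R^\rho)$$
and a linear map $\Psi:\operatorname{span}\{D_j:j\in J\}\to\mathcal U$ such that $\|f-\Psi f\|_R\le Ce^{-cT}\|f\|$.

*Proof:* The function $\cos^{2T}(\operatorname{ang}(\Omega)/2)=((1+\operatorname{tr}\Omega)/4)^T$ has band-limit $T$. Normalize it to have integral one. Its mass at angles above $\rho/2$ is at most
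$$\zeta=\frac{(\cos(\rho/4)/\cos(\rho/8))^{2T}}{|\{\operatorname{ang}\le\rho/4\}|}\le Ce^{-cT}.$$
Let $\chi$ be its convolution with the indicator of $R^{\rho/2}$. Then $\chi$ has band-limit $T$ and $0\le\chi\le1$. Also $\chi\ge1-\zeta$ on $R$, and $\chi\le\zeta$ outside $R^\rho$. If $R$ is $\alpha$-invariant, so is $\chi$. In either case, $\chi f$ lies in the span of the modes in $J^{+T}$.

Let $g_l$ be the orthonormal Slepian basis of that span for the region $R^\rho$, with concentration eigenvalues $\vartheta_l$. The sum of the $\vartheta_l$ is the trace $\sum_{i\in J^{+T}}\lambda_i(R^\rho)$. Let $\mathcal U$ be spanned by the $g_l$ with $\vartheta_l\ge1/(1+\theta)$. This gives the dimension bound.

Let $\Psi f$ be the orthogonal projection of $\chi f$ onto $\mathcal U$. As in the truncation estimate of [1],
$$\frac\theta2\|\chi f-\Psi f\|^2\le\sum_l(1-\vartheta_l)|\langle\chi f,g_l\rangle|^2=\|\chi f\|^2_{\mathrm{SO}(3)\setminus R^\rho}\le\zeta^2\|f\|^2 .$$
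Together with $\|f-\chi f\|_R\le\zeta\|f\|$, this proves the lemma. ∎

## VIII. Proofs for Main Results

For a mode $j$ and a finite set $S$ of modes, define
$$\operatorname{sep}_F(j,S)=\min_{u}\Big\|D_j+\sum_{i\in S\setminus\{j\}}u_iD_i\Big\|_F .$$
This number lies in $[0,1]$. It increases with $F$ and decreases with $S$.

### A. From Fixed Probability to High Probability

**Lemma 15 (Covering).** Let $\Lambda$ and $W$ be random subsets of a finite set $J$, each with independent inclusions. The inclusion probabilities are $p_i$ for $\Lambda$ and $q\in(0,1)$ for $W$. Let $\mathcal A$ and $\mathcal W$ be families of subsets with $\mathbb P(\Lambda\in\mathcal A)\ge p_*>0$ and $\mathbb P(W\in\mathcal W)\ge1/2$. For $k>0$, with probability at least $1-p_*^{-1}e^{-q^2k/2}$, there are $A\in\mathcal A$ and $B\in\mathcal W$ such that
$$|\Lambda\setminus(A\cup B)|\le k .$$

*Proof:* Suppose the conclusion fails with probability $p_{\rm bad}>0$. Let $S$ have the law of $\Lambda$ conditioned on failure. Let $A$ have the law of $\Lambda$ conditioned on $\mathcal A$.

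Order $J$. Let $x_i$ be the conditional probability that $i\in S$, given the earlier inclusions in $S$. Define $x_i'$ in the same way for $A$. The chain rule for relative entropy and Pinsker's inequality give
$$2\sum_i\mathbb E(x_i-p_i)^2\le\ln\frac1{p_{\rm bad}},\qquad 2\sum_i\mathbb E(x_i'-p_i)^2\le\ln\frac1{p_*}.$$

Generate $S$, $A$ and a third set $B$ from one sequence of independent uniform variables $U_i\in[0,1)$:
$$i\in S\iff U_i<x_i,\qquad i\in A\iff U_i<x_i',$$
$$i\in B\iff U_i\in[x_i',x_i'+q)\bmod1 .$$
Since $x_i'$ is determined by the earlier variables, $B$ has the law of $W$.

If $i\in S\setminus(A\cup B)$, then $x_i'+q\le U_i<x_i$. Hence
$$\mathbb E|S\setminus(A\cup B)|\le q^{-2}\sum_i\mathbb E(x_i-x_i')^2\le q^{-2}\ln\frac1{p_*p_{\rm bad}} .$$
Whenever $B\in\mathcal W$, the definition of failure gives $|S\setminus(A\cup B)|>k$. The expectation is therefore at least $k/2$. Solving for $p_{\rm bad}$ proves the lemma. ∎

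**Lemma 16 (Amplification).** Let $\Lambda$ be a random subset of a finite set $J\subset\mathcal Z$, with independent inclusions. Let $j\in\mathcal Z$, let $F$ be closed, and suppose $\mathbb P(\operatorname{sep}_F(j,\Lambda)\ge d)\ge p_*>0$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\operatorname{sep}_{F^{\rho/3}}(j,\Lambda\cup Z)\ge d\,e^{-C(t+\operatorname{wd}Z)}\qquad\text{for all finite }Z\subset\mathcal Z .$$
Here $C$ depends only on $\rho$ and $p_*$.

*Proof:* Take $b=\rho/27$ and the corresponding $q$ from Lemma 12(b). Let $\mathcal A$ consist of the sets $A\subset J$ with $\operatorname{sep}_F(j,A)\ge d$. Let $\mathcal W$ consist of the sets $B\subset J$ such that both $B$ and its reflection $B^*$ admit a function as in Lemma 12(b). Then $\mathbb P(W\in\mathcal W)\ge1/2$.

Apply Lemma 15 with $k=2q^{-2}(t+\ln(1/p_*))$. With probability at least $1-e^{-t}$, we have $\Lambda\subset A\cup B\cup Z'$, where $A\in\mathcal A$, $B\in\mathcal W$, $Z'\subset J$ and $|Z'|\le k$.

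Given $Z$, apply Lemma 12(a) to the union of $Z\cup Z'\cup\{j\}$ and its reflection. This union has width at most $2(\operatorname{wd}Z+k+1)$. Multiply the resulting function by the two functions for $B$ and $B^*$. The product $g\in\mathcal B_{3b}$ satisfies
$$g(j)=1,\qquad g(j^*)=0,\qquad 2\|g\|_\infty\le e^{C(t+\operatorname{wd}Z)},$$
and $g(i)=g(i^*)=0$ for every $i\in(B\cup Z\cup Z')\setminus\{j\}$.

Let $f=D_j+\sum_{i\in(\Lambda\cup Z)\setminus\{j\}}u_iD_i$. Then $\mathcal M_gf$ is $D_j$ plus a combination of modes in $A\setminus\{j\}$. By Lemma 11,
$$d\le\|\mathcal M_gf\|_F\le2\|g\|_\infty\|f\|_{F^{\rho/3}} .\qquad∎$$

### B. Separation of Every Mode

**Proposition 17.** Suppose $(p_i)$ is $(\epsilon,\rho)$-subcritical for $R$. Let $j\in J\subset\mathcal I$ and $t\ge\ln^2(3|J|)$. With probability at least $1-e^{-t}$,
$$\operatorname{sep}_E\big(j,(\Lambda\cap J)\cup Z\big)\ge e^{-C_0(t+\operatorname{wd}Z)}\qquad\text{for all finite }Z\subset\mathcal Z . \tag{5}$$

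*Proof:* The exceptional modes of Definition 4 can be removed from $\Lambda$ and added to $Z$, which only changes $C_0$. Since they have $\lambda_i(K)\ge\epsilon$, we may assume $p_i\le\lambda_i(K)-\epsilon$ for all $i$.

*1) The trace count.* Fix a nonempty $J'\subset J$. Let $\Pi$ be the orthogonal projection in $L_2(K)$ onto the span of the modes in $\Lambda\cap J'$. Apply Bessel's inequality to each element of an orthonormal basis of its range, extended by zero. This gives $\sum_{i\in J'}\|\Pi D_i\|_K^2\le|\Lambda\cap J'|$. Since $\operatorname{sep}_K(i,\Lambda\cap J')\ge\|D_i-\Pi D_i\|_K$, we obtain
$$\sum_{i\in J'}\mathbb E\operatorname{sep}_K(i,\Lambda\cap J')^2\ge\sum_{i\in J'}(\lambda_i(K)-p_i)\ge\epsilon|J'| .$$
Call $i\in J'$ *free in $J'$* if
$$\mathbb P\big(\operatorname{sep}_K(i,\Lambda\cap J')^2\ge\epsilon/4\big)\ge\epsilon/4 .$$
A free mode contributes at most $1$ to the sum of expectations, and any other mode contributes at most $\epsilon/2$. So at least $\epsilon|J'|/2$ modes are free in $J'$.

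*2) Iteration.* Put $J_1=J$, and obtain $J_{l+1}$ by deleting the modes that are free in $J_l$. These sets are deterministic. They become empty after at most $1+(2/\epsilon)\ln|J|$ deletions.

Write $F=K^{\rho/3}$ and $\Lambda'=(\Lambda\cap J)\cup\{j\}$. For each $i\in J_l\setminus J_{l+1}$, apply Lemma 16 to the mode $i$, the random set $\Lambda\cap J_l$ and the region $K$, with parameter $\ln(3|J|)$ and $Z=\{j\}$. By a union bound, with probability at least $2/3$,
$$\operatorname{sep}_F(i,\Lambda'\cap J_l)\ge d_0:=(3|J|)^{-C}\qquad\text{for all }l\text{ and all }i\in J_l\setminus J_{l+1}.$$

On this event, consider $f=\sum_{i\in\Lambda'}u_iD_i$, and put
$$V_l=\|f\|_F+\sum_{i\in\Lambda'\setminus J_l}|u_i| .$$
The part of $f$ indexed by $J_l$ has norm at most $V_l$ on $F$. Thus $|u_i|\le V_l/d_0$ for $i\in\Lambda'\cap(J_l\setminus J_{l+1})$, and $V_{l+1}\le(1+|J|/d_0)V_l$. Starting from $V_1=\|f\|_F$, we get $|u_j|\le e^{C\ln^2(3|J|)}\|f\|_F$. Hence
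$$\mathbb P\big(\operatorname{sep}_F(j,\Lambda\cap J)\ge e^{-Ct}\big)\ge2/3 .$$

*3) A second amplification.* Apply Lemma 16 to the last estimate. Since $F^{\rho/3}\subset E$, this gives (5). ∎

Below, $C_0$ is chosen large enough for Proposition 17 to hold with $\epsilon/2$ in place of $\epsilon$ as well. We apply the proposition only to sets with $|J|\le Ct^3$. Its condition on $t$ then holds for all $t\ge t_0$. We increase $t_0$ when needed.

### C. Proof of Theorem 5

Take $t=t_0+3\ln N$, $\delta=e^{-(C_0+1)t}$ and $T=T(\delta)$. With probability at least $1-N^{-2}$, (5) holds for every $j\in\mathcal I$ with $J=Q(j,T)$.

Let $f=\sum_{i\in\Lambda}u_iD_i$, and choose $j$ with $|u_j|=\|u\|_\infty$. By Lemma 13,
$$e^{-C_0t}\|u\|_\infty\le\Big\|\sum_{i\in\Lambda\cap Q(j,T)}H_j(i)u_iD_i\Big\|_E\le2\|f\|_R+\delta\|u\|_\infty .$$
Therefore $\|u\|_2\le4\sqrt N e^{C_0t}\|f\|_R\le N^C\|f\|_R$. ∎

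### D. Proof of Theorem 6

The decoder first guesses the support by exhaustive search on small cubes. It then corrects for the rare wrong guesses on larger cubes. Its only randomness is a coloring: each mode independently receives one of $\ell=\lceil2/\epsilon\rceil$ colors, chosen uniformly. If $W$ is the class of a fixed color, then $\Lambda\cup W$ has independent inclusions with $(\epsilon/2,\rho)$-subcritical probabilities. Write $W(i)$ for the color class containing $i$.

#### 1) Guessing the support

**Lemma 18.** For $t\ge t_0$, put
$$\tau=e^{-2\ell t},\qquad\delta=\tfrac12\tau e^{-2C_0t},\qquad T=T(\delta)\le Ct,$$
and use the corresponding operators $H_i$. For each $j\in\mathcal I$, there are a guess $\widehat X_j$, computed in $e^{Ct^3}$ operations, and an event "$j$ is good", with the following properties.

(a) The event has probability at least $1-e^{-t}$. It depends only on the variables $X_i,z_i$ and the colors in $Q(j,7T)$.

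(b) If $j$ is good and $\|H_i\eta\|\le\delta$ for all $i\in Q(j,7T)$, then $\widehat X_j=X_j$.

*Proof:* Let $P_u=Q(j,uT)$ for $u=0,\dots,7$, and let $V=|P_7|+1\le Ct^3$.

*Tests.* For $S\subset\mathcal I$ and $i\in\mathcal I\setminus S$, put $S_i=(S\cup W(i))\cap Q(i,T)$. Call $i$ *testable for $S$* if $\operatorname{sep}_E(i,S_i)\ge e^{-2C_0t}$. In that case, let $r$ be the component of $D_i$ orthogonal in $L_2(E)$ to the modes in $S_i\setminus\{i\}$. Put $\varphi_{i,S}=r/\|r\|_E^2$, which has norm at most $e^{2C_0t}$, and define
$$L_{i,S}=a_i+\sum_{l\in Q(i,T)\setminus S_i}H_i(l)\,\langle D_l,\varphi_{i,S}\rangle_E\,a_l . \tag{6}$$
These objects depend on $S$ only through $S\cap Q(i,T)$. If $\|H_i\eta\|\le\delta$, then (4) gives
$$\big|\langle H_iy,\varphi_{i,S}\rangle_E-L_{i,S}\big|\le\tau . \tag{7}$$

*The rule.* Call $S\subset P_7$ *consistent* if every $i\in P_6\setminus S$ is testable for $S$ and satisfies $|\langle H_iy,\varphi_{i,S}\rangle_E|\le\tau$. Choose a consistent $S$ that minimizes
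$$\sum_{u=0}^7t^{-u/2}|S\cap P_u| .$$
Set $\widehat X_j=1$ if $j\in S$. Otherwise, or if no consistent set exists, set $\widehat X_j=0$. There are at most $2^V$ candidates, so the cost is as stated.

*The good event.* For a set $S$, write
$$k_u^-=|(\Lambda\setminus S)\cap P_u|,\qquad k_u^+=|(S\setminus\Lambda)\cap P_u| .$$
Call $j$ good if the following two conditions hold.

- **(G1)** Every $i\in P_6\setminus\Lambda$ is testable for $\Lambda$.
- **(G2)** For every $u\le6$ and every $S\subset P_{u+1}$ with $k^-_{u+1}+k^+_{u+1}<4\sqrt t\,k_u^-$, some $i\in(\Lambda\setminus S)\cap P_u$ is either not testable for $S$ or has $|L_{i,S}|>2\tau$.

These conditions involve only the variables in $P_7$. They do not involve the noise.

*Proof of (a).* Apply Proposition 17 with parameter $2t$ to $\Lambda\cup W$, for each fixed color and each $i\in P_6$, with $J=Q(i,T)$. This shows that (G1) fails with probability at most $\ell Ve^{-2t}$.

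For (G2), condition on $\Lambda$ and the colors. This fixes testability and the coefficients in (6). Given $u$ and $k=k_u^-\ge1$, there are at most $V^{4\sqrt t\,k}$ sets $S$ to consider. Fix one for which all $k$ missed modes are testable.

At least $k/\ell$ of these modes share a color. Condition also on the amplitudes of all other colors. The sum in (6) contains no mode of the color of $i$. So for these modes, $L_{i,S}$ equals $z_i$ plus a constant. By independence, they all have modulus at most $2\tau$ with probability at most $(4\pi\kappa\tau^2)^{k/\ell}$.

Thus, for $t\ge t_0$, (G2) fails with probability at most
$$7\sum_{k\ge1}\Big(V^{4\sqrt t}(4\pi\kappa)^{1/\ell}e^{-4t}\Big)^k\le7\sum_{k\ge1}e^{-2tk}.$$
The two failure probabilities add up to at most $e^{-t}$.

*Proof of (b).* For $i\in P_6\setminus\Lambda$, we have $L_{i,\Lambda}=0$. By (G1) and (7), the set $\Lambda\cap P_7$ is consistent. Let $S$ be the chosen set. By minimality,
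$$\Sigma:=\sum_{u=0}^7t^{-u/2}k_u^-\ \ge\ \sum_{u=0}^7t^{-u/2}k_u^+ .$$
Suppose $\widehat X_j\ne X_j$. Then $k_0^-+k_0^+=1$, so $\Sigma\ge1$.

By consistency and (7), every missed mode in $P_6$ is testable for $S$ and has $|L_{i,S}|\le2\tau$. Condition (G2), applied to $S\cap P_{u+1}$, therefore forces
$$4\sqrt t\,k_u^-\le k_{u+1}^-+k_{u+1}^+\qquad(0\le u\le6).$$
Multiply by $t^{-(u+1)/2}/4$ and sum. This gives $\sum_{u\le6}t^{-u/2}k_u^-\le\Sigma/2$. Consequently,
$$\tfrac12\le\tfrac12\Sigma\le t^{-7/2}k_7^-\le Ct^{-1/2},$$
which is false for $t\ge t_0$. ∎

#### 2) Estimating the coefficients

**Lemma 19.** For $t\ge t_0$, there are estimates $\widehat a_j$ with $|\widehat a_j|\le1$, computed in $Ne^t$ operations in total, and events $\mathcal E_j$ that do not involve the noise, with $\mathbb P(\mathcal E_j)\ge1-e^{-t}$, such that the following holds. For each $\eta$, there is a set of at most $e^{C_2t}\|\eta\|_R^2$ modes outside of which $\mathcal E_j$ implies $|\widehat a_j-a_j|\le e^{-t}$.

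*Proof:* Apply Lemma 18 to every mode, with parameter $t'=t^{1/4}$. Denote its radius, tolerance and operators by $T'\le Ct'$, $\delta'$ and $H_i'$. Let $\widehat S=\{i:\widehat X_i=1\}$. Call a mode *bad* if it is not good.

Put $k=\lceil4t/t'\rceil$. A *patch* is a union of at most $k$ cubes $Q(i,14T')$. Its width is at most $k(28T'+1)\le C_1t$. Now set
$$\delta=\tfrac14e^{-t-2C_0(1+C_1)t},\qquad T=T(\delta)\le Ct,\qquad J=Q(j,T),$$
and let $H_j$ be the operator of Lemma 13 for this $\delta$.

*The rule.* For every patch $Z$ with centers in $J$, fit $H_jy$ by least squares in $L_2(E)$, using the modes in $(\widehat S\cup Z)\cap J$. Keep a fit with the smallest residual. Let $\widehat a_j$ be its coefficient on $D_j$, projected onto the unit disc. The coefficient is zero if $D_j$ is not used.

Each first-stage guess costs $e^{Ct^{3/4}}$ operations. The number of patches is at most $(|J|+1)^k\le e^{Ct^{3/4}\ln t}$. This gives the stated cost.

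*The event.* Let $\mathcal E_j$ be the event that (5) holds with parameter $2t$, and that $J$ does not contain $k$ bad modes at mutual distances greater than $14T'$. By Lemma 18(a), modes that far apart are bad independently. For $t\ge t_0$, we have $|J|\le e^{t'/2}$. Hence
$$\mathbb P(\mathcal E_j^c)\le e^{-2t}+(|J|e^{-t'})^k\le2e^{-2t}\le e^{-t}.$$

*The noise.* Call $j$ *quiet* if $\|H_j\eta\|\le\delta$ and $\|H_i'\eta\|\le\delta'$ for all $i\in Q(j,T+7T')$. By (3), the number of modes that are not quiet is at most
$$C\big(T^3\delta^{-2}+t^3T'^3\delta'^{-2}\big)\|\eta\|_R^2\le e^{C_2t}\|\eta\|_R^2 .$$

*Accuracy.* Suppose $j$ is quiet and $\mathcal E_j$ holds. Take a maximal family of bad modes in $J$ at mutual distances greater than $14T'$. The patch $Z_0$ with these centers contains every bad mode of $J$. By Lemma 18(b), $\widehat S$ and $\Lambda$ agree on $J\setminus Z_0$.

The function $f=\sum_{i\in J}H_j(i)a_iD_i$ is therefore admissible for the patch $Z_0$. By (4), its residual is at most $2\delta$. If the chosen fit $\widehat f$ uses the patch $Z$, then $\|\widehat f-f\|_E\le4\delta$, and $\widehat f-f$ involves only modes in $(\Lambda\cap J)\cup Z_0\cup Z$.

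Since $\operatorname{wd}(Z_0\cup Z)\le2C_1t$, (5) bounds the coefficient of $\widehat f-f$ on $D_j$ by
$$4\delta\,e^{C_0(2t+2C_1t)}=e^{-t}.$$
The coefficient of $f$ on $D_j$ is $a_j$, and projection onto the unit disc does not increase the error. ∎

#### 3) Completion of the proof

For (i), Lemma 19 gives
$$\frac1N\,\mathbb E\|\widehat a-a\|_2^2\le e^{-2t}+4e^{-t}+4e^{C_2t}\sigma^2 .$$
Choose $t$ with $e^{-(C_2+1)t}=\sigma^2$. The right side is then at most $9\sigma^{2/(C_2+1)}$, and $e^t\le\sigma^{-2}$. If this $t$ is below $t_0$, output zero and increase $C$.

For (ii), take $t=t_0+2\ln N$. If $\|\eta\|_R\le N^{-C}$ with $C$ large, the exceptional set in Lemma 19 is empty. Outside an event of probability
$$Ne^{-t}+4\pi\kappa Ne^{-2t}\le\frac1{2N},$$
all the $\mathcal E_j$ hold and all $|z_j|>2e^{-t}$. Then $\Lambda=\{j:|\widehat a_j|>e^{-t}\}$.

Finally, fit $y$ by least squares in $L_2(R)$ on this support. By Theorem 5, the coefficient error is at most $N^C\|\eta\|_R$, outside a further event of probability $N^{-2}\le1/(2N)$. ∎

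### E. Proof of Theorem 7

Let $\Gamma=\sum_{j\in J^{+T}}\lambda_j(R^\rho)$. By (2), $\Gamma\le|J|$. Lemma 14 with $\theta=\epsilon/3$ gives $r=\dim\mathcal U\le\Gamma+\epsilon|J|/3$. Let $w_J$ be the part of $w$ indexed by $J$, and take $\eta=\Psi w_J-w_J$. This noise has the required norm.

By Hoeffding's inequality, with probability at least $1-e^{-2\epsilon^2|J|/9}$,
$$s:=|\Lambda\cap J|\ge r+\epsilon|J|/3 .$$
Condition on such a support, on the amplitudes outside $J$, and on any randomness of the estimator. The vector $z\in\mathbb C^s$ of active amplitudes in $J$ has density at most $\kappa^s$ and norm at most $\sqrt s$. The data depend on $z$ only through its orthogonal projection onto some fixed $r$-dimensional subspace.

For each value of that projection, the vectors $z$ estimated to within $\zeta\sqrt s$ lie in a ball of that radius in the remaining $s-r$ complex dimensions. Take $0<\zeta<1$, and note that $\pi\kappa\ge1$. By Fubini's theorem, the probability of an error at most $\zeta\sqrt s$ is bounded by
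$$\kappa^s\,\frac{(\pi s)^r}{r!}\,\frac{(\pi\zeta^2s)^{s-r}}{(s-r)!}\le(2\pi e\kappa)^s\zeta^{2(s-r)}\le\big(2\pi e\kappa\,\zeta^{2\epsilon/3}\big)^{|J|}.$$
This is at most $e^{-|J|}$ for a small constant $\zeta$. Since $s\ge\epsilon|J|/3$, the theorem follows. ∎

### F. Proof of Proposition 8

Apply Lemma 14 to $\mathcal I$ with $\theta/3$, and put
$$h=\Big(\sum_{j\in\mathcal I}|D_j-\Psi D_j|^2\Big)^{1/2}.$$
Then $h$ is continuous, $\|h\|_R\le Ce^{-cT}\sqrt N$, and $|w-\Psi w|\le\|a\|_2\,h$ pointwise.

Let $\mathcal V=\mathcal U+\operatorname{span}\{1,h\}$. By Carathéodory's theorem, a finite positive quadrature rule on the compact set $R$ is exact for $|v|^2$ for all $v\in\mathcal V$. Theorem 3 with $b=1+\theta/3$ reduces it to at most $\lceil b\dim\mathcal V\rceil$ nodes, which is within the stated bound on $M$. The new weights satisfy
$$\|v\|_R^2\le\|v\|_\omega^2:=\sum_k\omega_k|v(\Omega_k)|^2\le C\|v\|_R^2\qquad(v\in\mathcal V).$$
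Let $y\in\mathcal U$ be the least squares fit to the samples in $\|\cdot\|_\omega$. Then
$$\|y-\Psi w\|_R\le\|y-\Psi w\|_\omega\le\|w-\Psi w+e\|_\omega\le\|a\|_2\|h\|_\omega+\|e\|_\infty\|1\|_\omega .$$
Use the upper sampling bound for $h$ and $1$, and add $\|w-\Psi w\|_R$. ∎

### G. Proofs of the Corollaries

*1) Corollary 9.* For $\mu=0$ and fixed $m$, the associated Legendre recurrence is
$$\cos\beta\,D_n=A_{n+1}D_{n+1}+A_nD_{n-1},\qquad A_n=\sqrt{\frac{n^2-m^2}{4n^2-1}},$$
with $A_n=0$ for $n\le|m|$. Let $n\to\infty$ with $m/n\to x\in[-1,1]$. Then $A_{n+k}\to\frac12\sqrt{1-x^2}$ for each fixed $k$. So every moment of $\cos\beta$ under the density $|D_j|^2$ converges to the corresponding moment of $\sqrt{1-x^2}\cos\phi$, where $\phi$ is uniform on $[0,\pi]$.

For $\Theta'\in(0,\pi)$ with $\Theta'\ne\pi/2$, the limit law has no atom at $\cos\Theta'$. Therefore
$$\lambda_j(\{\beta\le\Theta'\})\to\lambda_\infty(x,\Theta'):=\mathbb P\big(\sqrt{1-x^2}\cos\phi\ge\cos\Theta'\big),$$
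and $\lambda_\infty$ is continuous in $x$. By compactness, $\lambda_j(\{\beta\le\Theta'\})-\lambda_\infty(m/n,\Theta')\to0$ uniformly in $m$. The minimum of $\lambda_\infty$ over $x$ is $\Theta'/\pi$ if $\Theta'>\pi/2$, attained at $x=0$. It is zero if $\Theta'<\pi/2$. Note also that $\beta$ is a 1-Lipschitz function of the rotation.

If $p<p_c$, choose $\rho$ with $\Theta-\rho>\max\{\pi/2,\pi p\}$, and put $K=\{\beta\le\Theta-\rho\}$. All but finitely many modes with $\mu=0$ have $\lambda_j(K)\ge p+\epsilon_0$, for some $\epsilon_0>0$. The others have $\lambda_j(K)>0$ by analyticity. Definition 4 thus holds for a small $\epsilon$ independent of $n_{\max}$.

If $p>p_c$, then for small $\rho$ and $\epsilon$ we have $\lambda_\infty(x,\Theta+\rho)\le p-3\epsilon$ on an interval of values of $x$. For large $n_{\max}$, the modes with $n_{\max}/2\le n\le n_{\max}$ and $m/n$ in that interval satisfy $p\ge\lambda_j(R^\rho)+2\epsilon$. They contain a square of side at least $cn_{\max}$, so Remark 3 applies. ∎

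*2) Corollary 10.* Let $v=(p+p')/2$, and let $K$ be the closed wedge $\{0\le\gamma\le2\pi v\}$. Then $|K|=v$, and $\lambda_j(K)=v$ for every mode. With $R=K^\rho$, Definition 4 holds for $\epsilon=v-p$.

Apply Proposition 8 with $T=\lfloor\theta n_{\max}\rfloor$. By (1),
$$M\le\big((1+\theta)^4|K^{2\rho}|+o(1)\big)N .$$
Since $|K^{2\rho}|\to v$ as $\rho\to0$, small fixed $\rho$ and $\theta$ give $|R|<p'$ and $M\le p'N$ for large $n_{\max}$. The resulting data have $\|\eta\|_R\le C(\|e\|_\infty+Ne^{-cn_{\max}})$. Theorem 6(ii) completes the proof. ∎
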